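# Learning with the Gaussian Kernel: Optimal Rate and Time Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström subsampling, preconditioning and divide-and-conquer have reduced the cost of optimal-rate Kernel Regularized Least Squares (KRLS) from $N^3$ to about $N^{3/2}$ operations. We prove time lower bounds for this statistical task that apply to all algorithms, under established worst-case hypotheses. Suppose an algorithm running in time $N^{1+o(1)}\mathrm{poly}(d)$ estimates every target in the unit ball of the Gaussian kernel space, at $N$ sample points, at some polynomial rate. We show that hyperclique detection and Max-$h$-SAT can then be solved polynomially faster than by exhaustive search, for every $h$. Under the corresponding hypotheses, matching the accuracy of exact KRLS costs at least the square root of the effective dimension per point. If queries arrive one at a time, it costs the full effective dimension, an exponent that Nyström attains. A third reduction relates the cost of training alone to learning noisy sparse parities.

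## Introduction

KRLS attains the minimax rate $N^{-2r/(2r+\gamma)}$ under a source condition of order $r$ and a capacity condition of order $\gamma$ (Caponnetto and De Vito 2007). Solving it directly takes cubic time, and three kinds of methods keep the rate at a lower cost:

1. Random projections, such as Nyström subsampling (Rudi, Camoriano, and Rosasco 2015).
2. Preconditioned iterations (Rudi, Carratino, and Rosasco 2017; Rudi et al. 2018).
3. Divide-and-conquer (Zhang, Duchi, and Wainwright 2015).

Yin et al. (2020) combine all three in the algorithm DC-NY. They seek the least time needed for optimal accuracy, and they point out that computational lower bounds are missing.

Such bounds face a specific obstacle. A learner sees independent samples with noisy labels, and it only has to be right on average, to an accuracy no better than $1/N$. Reductions from hard problems usually hide the answer in one exceptional point, or in digits far below the statistical error. To our knowledge, no earlier result excludes an optimal-rate learner for the Gaussian kernel that spends $\mathrm{poly}(d)$ operations per point in dimension $d$.

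In this paper, we prove the following.

- **Nearly linear time gives no polynomial rate** (Theorem 1). Under the hyperclique hypothesis, no learner with error $N^{-\beta}$, for any $\beta>0$, runs in time $N^{1+o(1)}\mathrm{poly}(d)$. For the basic rate $N^{-1/2}$, time $N^{7/6-o(1)}$ is needed on inputs of size $N^{10/9}$.
- **The effective dimension $\mathcal N(\lambda)$ governs the cost of every algorithm** (Theorem 2). Matching exact KRLS takes $\mathcal N(\lambda)^{1/2-o(1)}$ operations per point in a batch. Under an online hypothesis it takes $\mathcal N(\lambda)^{1-o(1)}$ operations per single query, and this exponent is tight.
- **Faster training gives faster parity learning** (Theorem 3). This holds even when very few predictions are requested.

The hard distributions are statistically benign. Their inputs are uniform on the vertices of a small cube, their labels are bounded, and their targets are polynomials of constant degree.

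We first discuss related work, then describe the model and the reduction, and then state the theorems. All proofs are in the Appendix.

**Table 1:** Total cost over all processors, up to factors $N^{o(1)}$. The first three rows are training costs, and the others are lower bounds. Here $m=N^{1/(2r+\gamma)}$, $m_*=N^{\gamma/(2r+\gamma)}$, and $p$ is the number of partitions. The hypotheses $\mathrm H_h$ and $\mathrm O_g$ are stated below.

| Result | Scope | Accuracy | Cost |
|---|---|---|---|
| FALKON (Rudi, Carratino, and Rosasco 2017) | algorithm | optimal rate | $Nmd+m^3$ |
| DC-NY (Yin et al. 2020) | algorithm | optimal rate | $Nmd+pm^3$ |
| FALKON-BLESS (Rudi et al. 2018) | algorithm | optimal rate | $Nm_*d+mm_*^2$ |
| Fernandez, Woodruff, and Yasuda (2019) | kernel-entry queries | constant relative error | $N\mathcal N(\lambda)$ entries |
| Backurs, Indyk, and Schmidt (2017) | all algorithms, SETH | superpolynomially small error | $N^2$ |
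| Theorem 1(a) | all algorithms, $\mathrm H_3$ | optimal rate | $Nm_*^{2r/(4r+\gamma)}$ |
| Theorem 1(b) | all algorithms, any one $\mathrm H_h$ | any polynomial rate | more than $N\,\mathrm{poly}(d)$ |
| Theorem 2(a) | all algorithms, $\mathrm H_3$ | that of KRLS | $N\sqrt{\mathcal N(\lambda)}$ |
| Theorem 2(b) | all algorithms, $\mathrm O_g$ | that of KRLS | $\mathcal N(\lambda)$ per query |

## Related Work

Lower bounds for kernel methods are of two kinds. Cesa-Bianchi, Mansour, and Shamir (2015) and Fernandez, Woodruff, and Yasuda (2019) count the entries of the kernel matrix that an algorithm reads. These bounds are unconditional. They do not apply to methods that use the coordinates of the inputs, such as sketches and fast random features (Ahle et al. 2020; Mahabadi, Silwal, and Wagner 2026).

The closest work is that of Backurs, Indyk, and Schmidt (2017). They show under the Strong Exponential Time Hypothesis (SETH) that very accurate kernel empirical risk minimization needs almost quadratic time. Alman et al. (2020) and Alman and Guan (2024) prove related bounds for kernel sums. These results hold in lower dimension than ours and have larger exponents. However, they concern numerical accuracy on worst-case point sets, and do not bound the time needed to reach a statistical rate.

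Our proofs use several known ideas. The hyperclique hypothesis is from Lincoln, Vassilevska Williams, and Williams (2018). Random self-reduction of polynomials goes back to Beaver and Feigenbaum (1990), and we use its binary form (Alon et al. 2005). It was brought to fine-grained complexity by Ball et al. (2017) and applied to hyperclique counting by Boix-Adserà, Brennan, and Bresler (2019). Diagonalizing a kernel on the cube by characters is standard. Theorem 3 borrows from Valiant (2015) the idea of accepting a weaker correlation in exchange for fewer candidates. Our contribution is the reductions to well-specified regression under source and capacity conditions.

## Statistical and Computational Limits in KRLS

Examples $(x_i,y_i)$ are drawn independently from a distribution $\rho$ on $\mathbb R^d\times\mathbb R$. Let $K(x,x')=e^{-\|x-x'\|^2/2}$, with reproducing kernel Hilbert space $\mathcal H$. Other widths are obtained by rescaling the inputs. Write $K_x=K(x,\cdot)$ and
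$$f_{\mathcal H}(x)=\mathbb E[y\mid x],\qquad C=\mathbb E[K_x\otimes K_x],\qquad \mathcal N(\lambda)=\operatorname{tr}C(C+\lambda)^{-1}.$$
Exact KRLS returns $\sum_i\hat\alpha_iK_{x_i}$, where $\hat{\boldsymbol\alpha}=(\mathbf K_N+\lambda N\mathbf I)^{-1}\mathbf y$ and $\mathbf K_N$ is the kernel matrix.

### Learners and Their Cost

A *learner* is any randomized algorithm on a word RAM with $O(\log N)$-bit words and access to uniform random integers. It receives $N$ examples and $J$ further independent inputs $x'_1,\dots,x'_J$. It returns numbers $\hat y_1,\dots,\hat y_J$, and its error is
$$\mathrm{err}=\frac1J\sum_{i=1}^J\big(\hat y_i-f_{\mathcal H}(x_i')\big)^2. \tag{1}$$
Unless stated otherwise, $J=N$. An *in-sample* learner instead returns fitted values at its $N$ training inputs. Every statement with $J=N$ holds for both kinds. Time means total work, so a bound $T$ becomes $T/p$ on $p$ processors.

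### Polynomials as Regression Problems

Let $a$ be a power of two with $a^2\le 1/(4d)$. We identify $v\in\{0,1\}^d$ with the input $x$ whose coordinates are $x_j=a(-1)^{v_j}$.

Fix an integer $g\ge1$. Let $\mathcal F$ be a family of at most $M\le d^g$ distinct $g$-element subsets of $[d]$. It defines the integer-valued polynomial
$$P(v)=\sum_{S\in\mathcal F}\prod_{j\in S}v_j. \tag{2}$$
Given $r\in[1/2,1]$, let $R$ be the least power of two with
$$R^2\ge M(2/a^2)^{2rg}. \tag{3}$$
The distribution $\rho_P$ draws $v$ uniformly, draws $S\in\mathcal F$ uniformly, and sets
$$y=\frac{|\mathcal F|}{R}\prod_{j\in S}v_j,$$
with $y=0$ if $\mathcal F$ is empty. Then $\mathbb E[y\mid v]=P(v)/R$. A label takes constant time to produce, although its conditional mean is a sum of up to $M$ terms.

### Hyperclique Detection with a Learner

A *hyperclique* in an $h$-uniform hypergraph is a vertex set all of whose $h$-element subsets are hyperedges. We look for one with $k+1$ vertices, where $k\ge h$.

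A *design* is a family $\mathcal L$ of $g$ subsets of $[k]$, each of size $w<k$, such that every $(h-1)$-element subset of $[k]$ lies in some member. For $h=3$, the smallest example is the triangle $\{1,2\},\{1,3\},\{2,3\}$.

Fix vertex sets $V_1,\dots,V_k$ of size $n$. Introduce one coordinate for each pair $(\ell,z_\ell)$ with $\ell\in\mathcal L$ and $z_\ell\in\prod_{j\in\ell}V_j$. Thus $d=gn^w$.

A tuple $z\in\prod_jV_j$ gives the $g$-element set
$$S_z=\{(\ell,z|_\ell):\ell\in\mathcal L\}.$$
These $M=n^k$ sets are distinct, because $\mathcal L$ covers $[k]$.

A vertex $i$ gives a point $v^{(i)}\in\{0,1\}^d$. Its coordinate $(\ell,z_\ell)$ equals $1$ exactly when $i$ forms a hyperedge with every choice of $h-1$ entries of $z_\ell$.

**Algorithm 1** Hyperclique Detection with a Learner

**Input:** an $h$-uniform hypergraph on $[N]$, a design, a block size $n$, and a learner.

**Output:** whether a hyperclique with $k+1$ vertices was found.

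1. Cover $[N]$ by $\lceil N/n\rceil$ blocks of size $n$.
2. For every $k$-tuple $(V_1,\dots,V_k)$ of blocks, perform steps 3–5.
3. Start with $\mathcal F$ empty. For each $z\in\prod_jV_j$ whose entries are distinct and form a hyperclique, add $S_z$ to $\mathcal F$ independently with probability $1/2$.
4. Build $v^{(1)},\dots,v^{(N)}$.
5. Compute all values $P(v^{(i)})\bmod 2$ by running the learner on $\rho_P$, as in Lemma 1 below.
6. Answer yes if any computed value is odd.

## Theoretical Assessments

We use the four assumptions of Yin et al. (2020), with fixed constants and in a more restrictive form. Restricting the class only strengthens a lower bound. Let $r\in[1/2,1]$ and $\gamma\in(0,1]$.

**Assumption 1.** The regression function $f_{\mathcal H}$ belongs to $\mathcal H$.

**Assumption 2.** $\|x\|\le1$ and $|y|\le1$ almost surely.

**Assumption 3.** $\mathcal N(\lambda)\le3\lambda^{-\gamma}$ for all $\lambda>0$.

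**Assumption 4.** $\|C^{1/2-r}f_{\mathcal H}\|_{\mathcal H}\le1$.

Let $\mathcal P(r,\gamma)$ be the class of such distributions, in all dimensions.

A learner *has rate $\beta$* if, for every $\delta>0$, there is a constant $c_\delta$ such that $\mathrm{err}\le c_\delta N^{-\beta}$ with probability at least $1-\delta$, throughout the class. The optimal rate is $\beta=2r/(2r+\gamma)$.

A learner is *KRLS-accurate* if, given $\lambda\in[N^{-1/2},1]$, it has $\mathrm{err}\le c_\delta\lambda$ with probability at least $1-\delta$ on $\mathcal P(1/2,1)$. Exact KRLS satisfies this bound, since its expected error is $O(\lambda+\mathcal N(\lambda)/N)$ (Mourtada and Rosasco 2022) and $\mathcal N(\lambda)\le1/\lambda$. We use the same term for a trained predictor $\hat f$, with $\|\hat f-f_{\mathcal H}\|_\rho^2$ in place of (1).

Both computational hypotheses refer to randomized algorithms.

**Hypothesis $\mathrm H_h$** ($h\ge3$). For no $k\ge h$ and $\epsilon>0$ can a hyperclique with $k+1$ vertices be detected in an $h$-uniform hypergraph on $N$ vertices in time $O(N^{k+1-\epsilon})$.

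If $\mathrm H_h$ fails, then Max-$h$-SAT on $n$ variables can be solved in time $O((2-\epsilon')^n)$ for some $\epsilon'>0$ (Lincoln, Vassilevska Williams, and Williams 2018).

**Hypothesis $\mathrm O_g$** ($g\ge2$). A set $\mathcal A\subseteq[n]^g$ is preprocessed in polynomial time. Then $n$ queries arrive online, each asking whether a product $U_1\times\dots\times U_g$ meets $\mathcal A$. For no $\epsilon>0$ can they be answered in total time $O(n^{g+1-\epsilon})$.

The case $g=2$ follows from the online matrix-vector hypothesis (Henzinger et al. 2015). The general problem was introduced by Jin and Xu (2022).

All running times below may carry an additional factor $N^{o(1)}$.

**Theorem 1.** *Let $r\in[1/2,1]$ and $\gamma,\beta\in(0,1]$.*

*(a) Assume $\mathrm H_3$, and put*
$$\theta=\frac{\beta\gamma}{\gamma+4r}.$$
*For no $\epsilon>0$ does a learner with rate $\beta$ on $\mathcal P(r,\gamma)$ run in time $O(N^{1+\theta-\epsilon})$, even in dimension $d\le N^{2\theta/3}$.*

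*(b) Assume $\mathrm H_h$ for at least one $h\ge3$. For every integer $c\ge1$ there is $\eta>0$ such that no learner with rate $\beta$ on $\mathcal P(r,\gamma)$ runs in time $O(N^{1+\eta}d^c)$. Under $\mathrm H_3$, this holds for every $\eta<\beta\gamma/(16c+6)$.*

**Remark 1.** *The theorem also covers solving the KRLS system to low precision. Take $\lambda=N^{-1/2}$. The exact fitted values $\mathbf y-\lambda N\hat{\boldsymbol\alpha}$ have expected in-sample error $O(\lambda)$, and $\|\lambda N\hat{\boldsymbol\alpha}\|\le\|\mathbf y\|\le\sqrt N$. A solver that achieves $\|\boldsymbol\alpha-\hat{\boldsymbol\alpha}\|\le N^{-\epsilon}\|\hat{\boldsymbol\alpha}\|$ with high probability therefore gives an in-sample learner with rate $\min(2\epsilon,1/2)$. Under the hypothesis of (b), it cannot run in time $N^{1+o(1)}\mathrm{poly}(d)$, however small $\epsilon>0$ is.*

**Theorem 2.** *Let $\epsilon\in(0,1/2)$ and $c>0$.*

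*(a) Under $\mathrm H_3$, no KRLS-accurate learner runs in time*
$$O\big(Nd+N\,\mathcal N(\lambda)^{1/2-\epsilon}+\lambda^{-c}\big).$$

*(b) Consider KRLS-accurate predictors trained in any polynomial time. Under $\mathrm O_2$, none answers a single query in time $O(d+\mathcal N(\lambda)^{1-\epsilon})$. If $\mathrm O_g$ holds for all $g$, none answers it in time $O(d^c\,\mathcal N(\lambda)^{1-\epsilon})$.*

**Remark 2.** *The term $\lambda^{-c}$ in (a) allows any polynomial cost for a preconditioner, including the $m^3$ term of DC-NY. The exponent in (b) is optimal. Nyström with leverage-score sampling attains this accuracy with $O((1+\mathcal N(\lambda))\log N)$ centers (Rudi, Camoriano, and Rosasco 2015), and each center costs $O(d)$ per query.*

The last theorem isolates the cost of training. In the *noisy parity problem* there are $L$ blocks of $n$ variables, with $n$ odd, and an unknown $z^*\in[n]^L$. An oracle returns independent pairs $(\xi,\zeta)$, where $\xi$ is uniform on $\{\pm1\}^{L\times n}$, $\zeta\in\{\pm1\}$, and
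$$\mathbb E[\zeta\mid\xi]=\nu\prod_{j=1}^L\xi_{j,z_j^*}.$$
The correlation $\nu\in(0,1]$ is a known dyadic constant. The task is to find $z^*$.

**Theorem 3.** *Let $m_*=N^{\gamma/(2r+\gamma)}$. Suppose that a learner making only $J=\lceil m_*\rceil$ predictions has the optimal rate on $\mathcal P(r,\gamma)$ and runs in time $O((Nm_*)^\tau d^c)$, where $(Nm_*)^\tau\ge N$. Then, for all large $L$ and every $\nu$, the noisy parity problem can be solved with high probability in time $O(n^{\tau L+c'})$. The constant $c'$ depends on neither $L$ nor $\nu$.*

**Remark 3.** *DC-NY makes $m_*$ predictions with at most $pmm_*\le N$ kernel evaluations, so prediction is negligible here. Any polynomial saving over the training cost $Nm_*$ gives $\tau<1$ uniformly in $\nu$. Every parity algorithm we know with that property uses fast matrix multiplication. The best uniform exponent we know is $\omega/3$ (Valiant 2015), where $\omega$ is the matrix multiplication exponent. For $r=1/2$ and $\gamma=1$, training in time $N^{\omega/2-\epsilon}\mathrm{poly}(d)$ would improve on it. With the bound $\omega\le9/4$ (OpenAI 2026), the present threshold is $N^{9/8}$.*

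**Remark 4.** *For $\gamma=1$, Theorems 1 and 3 hold for every nonconstant scale mixture of Gaussian kernels with $K(x,x)=1$. This includes the Laplace, Matérn and Cauchy kernels. On the cube, the eigenvalues of such a kernel are averages of Gaussian eigenvalues. For $a^2\asymp1/d$, those of any fixed degree $j$ are therefore $\Omega(d^{-j})$, and $\mathcal N(\lambda)\le1/\lambda$ always holds. The proofs then apply after enlarging $R$ by a constant factor.*

### Complexity Analysis

Let $T$ be the running time of the learner. Algorithm 1 visits $O((N/n)^k)$ tuples of blocks. For each tuple, step 3 costs $O(n^k)$, step 4 costs $O(Nd)$, and step 5 costs $O((T+Nd)\log N)$. The total is
$$O\Big(N^k+N^{k+1}\log N\cdot\frac{T/N+d}{n^k}\Big). \tag{4}$$
Since $d=gn^w$ with $w<k$, exhaustive search is beaten as soon as the learner spends polynomially less than $n^k$ per point. The statistical assumptions determine how large $n$ may be.

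At the optimal rate, Theorem 1(a) gives the bound $Nm_*^{2r/(4r+\gamma)-o(1)}$. The exponent of $m_*$ is always at least $1/3$, and it tends to $1/2$ as $\gamma\to0$. For $r=1/2$ and $\gamma=1$ the bound is $N^{7/6-o(1)}$, in dimension $d\le N^{1/9}$.

### Error Correction

A learner may be wrong at a constant fraction of its points, while the hypergraph may contain only one hyperclique. The following lemma turns mean squared accuracy at random points into exact answers at arbitrary points.

**Lemma 1.** *Let $P$ be as in (2), and let $\delta=2^{-g-4}$. Suppose that on $\rho_P$ a learner runs in time $T$ and satisfies*
$$\mathrm{err}\le\frac{\delta}{4R^2} \tag{5}$$
*with probability at least $1-\delta$. Then, for any fixed $A$ and any $N$ points of $\{0,1\}^d$, all values of $P\bmod2$ at those points can be computed in time $O((T+Nd)\log N)$, with failure probability at most $N^{-A}$.*

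## Conclusions

We have proved time lower bounds for Gaussian kernel regression at statistical accuracy, without restricting the form of the algorithm. Under the hyperclique hypothesis, nearly linear time is incompatible with every polynomial rate. Under the online hypotheses, the prediction cost of Nyström has the optimal exponent in the effective dimension.

The reductions are unconditional, but the lower bounds depend on the stated hypotheses. The batch bounds do not match the cost of the algorithms in Table 1. They also require $N$ fitted values or predictions, and a dimension that is a small power of $N$. For training alone we obtain the reduction in Theorem 3, and a lower bound from a worst-case hypothesis remains open.

## Appendix

Implicit constants may depend on the fixed parameters and on the learner, but not on $n$ or $N$. For $U\subseteq[d]$, write $\chi_U(v)=(-1)^{\sum_{j\in U}v_j}$.

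### The Gaussian Kernel on the Cube

**Lemma 2.** *Let the inputs be uniform on $\{\pm a\}^d$, with $a^2\le1/(4d)$, and put $u=(1-e^{-2a^2})/2$. Then $a^2/2\le u\le a^2$. The nonzero eigenvalues of $C$ are $\mu_U=u^{|U|}(1-u)^{d-|U|}$, and they satisfy $\frac34u^{|U|}\le\mu_U\le u^{|U|}$. Moreover:*

*(i) Every function $\sum_Uf_U\chi_U$ on the cube extends to some $f\in\mathcal H$ with*
$$\|C^{1/2-r}f\|_{\mathcal H}^2=\sum_Uf_U^2\mu_U^{-2r}.$$

*(ii) If $a^2\le d^{-1/\gamma}$, then $\mathcal N(\lambda)\le e\lambda^{-\gamma}$ for all $\lambda>0$.*

*(iii) For every $g$, $\mathcal N(\lambda)\le(g+1)d^g+2(da^2)^{g+1}/\lambda$.*

*Proof.* The bounds on $u$ follow from $t/2\le1-e^{-t}\le t$ on $[0,1]$. Also $(1-u)^d\ge1-du\ge3/4$.

A coordinate contributes the factor $1$ to $K(x,x')$ if the two inputs agree there, and $e^{-2a^2}=1-2u$ otherwise. Hence, on the cube,
$$K(x,x')=\prod_{j=1}^d\big(1-u+u\chi_{\{j\}}(x)\chi_{\{j\}}(x')\big)=\sum_U\mu_U\chi_U(x)\chi_U(x').$$
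Put $\phi_U=\mathbb E[\chi_U(x)K_x]$. This function equals $\mu_U\chi_U$ on the cube. It follows that the $\phi_U$ are orthogonal, that $\|\phi_U\|_{\mathcal H}^2=\mu_U$, and that $C\phi_U=\mu_U\phi_U$. They span the range of $C$. Taking $f=\sum_Uf_U\phi_U/\mu_U$ proves (i).

For (ii), use $t/(1+t)\le t^\gamma$ and $u^\gamma\le1/d$:
$$\mathcal N(\lambda)\le\lambda^{-\gamma}\sum_U\mu_U^\gamma\le\lambda^{-\gamma}(1+u^\gamma)^d\le e\lambda^{-\gamma}.$$

For (iii), each set with $|U|\le g$ contributes at most $1$ to $\mathcal N(\lambda)$. The remaining sets contribute at most $\lambda^{-1}\sum_{j>g}(du)^j$, and $du\le da^2\le1/4$. □

**Lemma 3.** *If $a^2\le d^{-1/\gamma}/4$, then $\rho_P\in\mathcal P(r,\gamma)$.*

*Proof.* We have $\|x\|^2=da^2\le1$. Since $M\le d^g\le(2/a^2)^{2rg}$, (3) gives $R\ge M$, and so $|y|\le1$. Assumptions 1 and 3 follow from Lemma 2.

Let $n_U$ be the number of members of $\mathcal F$ that contain $U$. Substituting $v_j=(1-\chi_{\{j\}})/2$ in (2) shows that the coefficient of $\chi_U$ in $P$ has absolute value $2^{-g}n_U$.

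We have $\sum_Un_U\le2^gM$, and $n_U=0$ for $|U|>g$. For $|U|\le g$, the inequalities $d\le1/u$ and $2r\ge1$ give
$$n_U\le d^{g-|U|}\le u^{-2r(g-|U|)}.$$
Therefore
$$\sum_U4^{-g}n_U^2\mu_U^{-2r}\le4^{-g}(4/3)^{2r}u^{-2rg}\sum_Un_U\le2^{1-g}Mu^{-2rg}\le R^2.$$
By Lemma 2(i), the regression function $P/R$ satisfies Assumption 4. □

### Proof of Lemma 1

Let $v_1,\dots,v_N$ be the given points. For each $i$, draw independent uniform vectors $e_{i,1},\dots,e_{i,g+1}\in\mathbb F_2^d$. For $I\subseteq[g+1]$, put $v_{i,I}=v_i+\sum_{l\in I}e_{i,l}$, with addition in $\mathbb F_2^d$.

Modulo 2, the polynomial $P$ has degree at most $g$. Each discrete derivative lowers the degree, so $g+1$ of them annihilate $P$. This gives
$$P(v_i)\equiv\sum_{I\ne\emptyset}P(v_{i,I})\pmod2. \tag{6}$$

Fix $I\ne\emptyset$. The points $v_{1,I},\dots,v_{N,I}$ are independent and uniform. Shuffle them uniformly, and give them to the learner as test inputs, together with $N$ fresh examples from $\rho_P$. For an in-sample learner, use the shuffled points as training inputs, and draw their labels according to $\rho_P$. In both cases the learner's input has exactly the required distribution and is independent of the shuffle. Preparing it takes time $O(Nd)$.

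Call a position *bad* if its point $v$ and its output $\hat y$ satisfy $|R\hat y-P(v)|\ge1/2$. At every other position, rounding $R\hat y$ gives the integer $P(v)$.

The fraction of bad positions is at most $4R^2\,\mathrm{err}$. By (5), its expectation is at most $2\delta$. The set of bad positions is independent of the shuffle, so each particular $v_{i,I}$ lands in a bad position with probability at most $2\delta$.

Do this for every nonempty $I$, and substitute the rounded values in (6). By a union bound, the result for a given $i$ is wrong with probability at most $2^{g+1}\cdot2\delta=1/4$. No independence between different sets $I$ is needed.

Repeat the whole procedure independently $O(\log N)$ times, and take the majority for each $i$. Hoeffding's inequality and a union bound over $i$ complete the proof. □

### Correctness of Algorithm 1

**Lemma 4.** *Suppose that the hypothesis of Lemma 1 holds for every polynomial that step 3 can produce. Then Algorithm 1 answers yes with probability $o(1)$ if there is no hyperclique with $k+1$ vertices, and with probability at least $1/2-o(1)$ if there is one.*

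*Proof.* Take $A=k+1$ in Lemma 1. With probability $1-O(1/N)$, all parities computed by the algorithm are correct.

Let $z$ be a hyperclique with $k$ distinct vertices. Every $(h-1)$-element subset of $[k]$ lies in a member of $\mathcal L$. Hence the monomial $S_z$ equals $1$ at $v^{(i)}$ exactly when $i$ forms a hyperedge with every $h-1$ entries of $z$. Hyperedges have $h$ distinct vertices, so this says exactly that $i$ extends $z$ to a hyperclique with $k+1$ vertices.

If no such hyperclique exists, every value $P(v^{(i)})$ is zero. Otherwise, for some tuple of blocks and some $i$, the value $P(v^{(i)})$ is the size of a uniformly random subset of a nonempty set. It is odd with probability $1/2$. □

Running Algorithm 1 twice therefore gives a bounded-error algorithm with running time (4).

### Proof of Theorem 1

For a design with parameters $(h,k,w,g)$, define
$$\theta_{\mathcal L}=\frac{\beta\gamma k}{\gamma k+2rgw}.$$

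*Claim.* If a learner with rate $\beta$ runs in time $O(N^{1+\theta_{\mathcal L}-\epsilon})$ whenever $d\le N^{\theta_{\mathcal L}w/k}$, then $\mathrm H_h$ is false.

We may assume $0<\epsilon<\theta_{\mathcal L}$. Given a hypergraph on $N$ vertices, set
$$n=\big\lfloor N^{(\theta_{\mathcal L}-\epsilon/2)/k}\big\rfloor.$$
Then $d=gn^w\le N^{\theta_{\mathcal L}w/k}$ for large $N$. Let $a$ be the largest power of two with $a^2\le d^{-1/\gamma}/4$. By Lemma 3, every distribution $\rho_P$ used in Algorithm 1 belongs to $\mathcal P(r,\gamma)$.

By (3), with $M=n^k$,
$$R^2=O\big(n^{k+2rgw/\gamma}\big)=O\big((n^k)^{\beta/\theta_{\mathcal L}}\big)=o(N^\beta).$$
Thus (5) holds with probability at least $1-\delta$ for large $N$, and Lemma 4 applies.

In (4), we have $T/(Nn^k)=O(N^{-\epsilon/2})$ and $d/n^k=O(1/n)$. Since $n$ is a positive power of $N$, the total time is $O(N^{k+1-\epsilon'})$ for some $\epsilon'>0$. This proves the claim.

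*Part (a).* Apply the claim to the triangle, for which $h=k=g=3$ and $w=2$.

*Part (b).* Take $w=h-1$ and $k=2cw$, and let $\mathcal L$ consist of all $w$-element subsets of $[k]$. In the dimensions covered by the claim, $d^c\le N^{\theta_{\mathcal L}/2}$. The claim therefore excludes every $\eta<\theta_{\mathcal L}/2$.

For $h=3$, choose instead a prime $q\in[2c,4c]$, and let $\mathcal L$ be the lines of the projective plane over $\mathbb F_q$. Any two points lie on a line, so this is a design, with $k=g=q^2+q+1$ and $w=q+1$. Again $w/k\le1/q\le1/(2c)$, so every $\eta<\theta_{\mathcal L}/2$ is excluded. Here
$$\theta_{\mathcal L}=\frac{\beta\gamma}{\gamma+2r(q+1)}\ge\frac{\beta\gamma}{8c+3}.\qquad\square$$

### Proof of Theorem 2

Take $r=1/2$, $\gamma=1$ and $\delta=2^{-g-4}$. We shrink the cube so that degrees above $g$ add little to the effective dimension.

Let $a$ be the largest power of two with $a^2\le1/(4dM)$. Lemma 3 gives $\rho_P\in\mathcal P(1/2,1)$. Let $\lambda$ be the largest power of two not exceeding $\min\{1,\delta/(4c_\delta R^2)\}$. Then $1/\lambda=O(Ma^{-2g})$, which is polynomial in $d$. By Lemma 2(iii),
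$$\mathcal N(\lambda)=O\big(d^g+Md^{g+1}a^2\big)=O(d^g). \tag{7}$$
Whenever $N\ge\lambda^{-2}$, a KRLS-accurate learner satisfies (5) with probability at least $1-\delta$.

*Part (a).* Use the triangle design, so that $g=3$, $d=3n^2$ and $M=n^3$. Given a hypergraph on $N$ vertices, take $n=\lfloor N^{1/B}\rfloor$. Choose the constant $B$ so large that $N\ge\lambda^{-\max(2,c)}$ for large $N$.

By (7), $\mathcal N(\lambda)=O(n^6)$. The assumed running time then gives $T/N=O(n^2+n^{3-6\epsilon})$. Lemma 4 and (4) yield an $O(N^{4-\epsilon'})$ algorithm for hypercliques with four vertices, contrary to $\mathrm H_3$.

*Part (b).* Given $\mathcal A\subseteq[n]^g$, let $d=gn$ and $M=n^g$. Represent a query by the concatenation $v$ of the indicator vectors of $U_1,\dots,U_g$. Represent $z\in\mathcal A$ by the set $\{(j,z_j):j\le g\}$, and let $\mathcal F$ contain each such set independently with probability $1/2$.

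If the query misses $\mathcal A$, then $P(v)=0$. Otherwise $P(v)$ is odd with probability $1/2$. We use $O(\log n)$ independent families.

For each family, train $O(\log n)$ independent predictors on $N=\lceil\lambda^{-2}\rceil$ examples from $\rho_P$. This preprocessing takes polynomial time. By Markov's inequality, rounding $R\hat f$ at a uniform point fails to give $P$ with probability at most $2\delta$, over the training and the point.

For each query and each predictor, apply (6) with fresh random directions. The resulting parity is correct with probability at least $3/4$, independently across the predictors of a family. Take the majority within each family, and answer yes if some family gives an odd value. All $n$ queries are answered correctly with probability at least $2/3$.

If one prediction takes time $t$, each query costs $O((t+n)\log^2n)$. By (7), $\mathcal N(\lambda)=O(n^g)$. For $g=2$, the first assumed bound gives $t=O(n+n^{2-2\epsilon})$, contrary to $\mathrm O_2$. The second gives $t=O(n^{g-g\epsilon+c})$, contrary to $\mathrm O_g$ for any $g\ge2$ with $g>c/\epsilon$. □

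### Proof of Theorem 3

The learner's guarantee concerns the sum of squared errors over many coefficients. We hide the unknown parity among random coefficients, so that the error on it is typical.

*Parameters.* Put $\kappa=2r/\gamma\ge1$. Then $N=m_*^{1+\kappa}$, and the optimal error is $m_*^{-\kappa}$. Set
$$k=\Big\lfloor\frac{L-1}{2+\kappa}\Big\rfloor,\qquad l=L-k,\qquad M=n^k,\qquad d=kn,\qquad N=\big\lceil n^{(k+4)(1+\kappa)}\big\rceil.$$
Thus $m_*\asymp n^{k+4}$. The definition of $k$ gives $l-k<\kappa k+3+\kappa$, and we have
$$l\ge(1+\kappa)k+1,\qquad l-k<\kappa(k+4),\qquad Nm_*=O(n^{L+8+4\kappa}). \tag{8}$$

We show how to find the first $k$ entries of $z^*$, which we denote by $z^\circ$. A constant number of choices of $k$ blocks then recovers all of $z^*$.

Let $a$ be the largest power of two with $a^2\le d^{-1/\gamma}/4$. The input $x$ consists of the first $k$ blocks of $\xi$, multiplied by $a$. For $z\in[n]^k$, put $\chi_z=\prod_{j\le k}\xi_{j,z_j}$.

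*Labels.* The majority of $n$ uniform signs has correlation
$$\sigma_n=2^{1-n}\binom{n-1}{(n-1)/2}\asymp n^{-1/2}$$
with each of them. Define
$$y_1=\zeta\prod_{j>k}\operatorname{Maj}(\xi_j),\qquad b=\nu\sigma_n^l/2\asymp n^{-l/2}.$$
Then $\mathbb E[y_1\mid x]=2b\chi_{z^\circ}(x)$.

One trial proceeds as follows. Permute each of the first $k$ blocks uniformly at random, and write $\tilde z$ for the image of a tuple $z$. Draw $t^0\in\mathbb R^M$ with independent entries uniform on $\{b,2b,\dots,100b\}$.

For each example, draw a fresh uniform $z$ and put $y_2=2Mt_z^0\chi_z(x)$. By (8), $l\ge2k+1$, so $|y_2|\le1$ for large $n$. Finally, draw $y\in\{\pm1\}$ with mean $(y_1+y_2)/2$. Given the permutations and $t^0$, the examples are independent, and
$$\mathbb E[y\mid x]=\sum_zt_z\chi_z(x),\qquad t_z=t_z^0+b\,\mathbf 1\{z=\tilde z^\circ\}.$$
Because the labels are binary, their distribution depends only on $t$.

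By Lemma 2 and (8), the squared norm in Assumption 4 is $O(Mb^2n^{\kappa k})=O(1/n)$. So for large $n$, every $t\in[0,101b]^M$ defines a distribution in $\mathcal P(r,\gamma)$.

*Coefficients.* Run the learner with $J$ uniform test inputs. Let $\Phi\in\{\pm1\}^{J\times M}$ have entries $\chi_z(x_i')$, and set $\hat t=\Phi^\top\hat{\mathbf y}/J$.

The rows of $\Phi$ are independent, have identity second moment, and have squared norm $M$. Since $J\ge n^4M$, the matrix Chernoff inequality (Tropp 2012) gives
$$\Pr\big(\|\Phi^\top\Phi/J-\mathbf I\|>1/n\big)\le2Me^{-n^2/3}.$$
Use the learner's guarantee with $\delta=0.1$, and write
$$\hat t-t=\Phi^\top(\hat{\mathbf y}-\Phi t)/J+(\Phi^\top\Phi/J-\mathbf I)t.$$
By (8), $m_*^{-\kappa}=o(n^{k-l})=o(Mb^2)$. Hence, uniformly in $t\in[0,101b]^M$, with probability at least $0.9-o(1)$,
$$\|\hat t-t\|\le2\sqrt{\mathrm{err}}+101b\sqrt M/n=o(b\sqrt M).$$
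On this event, only $o(M)$ coordinates have error at least $b/2$.

*Identification.* Fix a candidate $z$, correct or not. Given the permutations, the law of $t$ is within total variation distance $1/100$ of the law of $t^0$.

Compare the trial with the experiment in which $t$ has the law of $t^0$, independently of the permutations. In that experiment $\tilde z$ is uniform on $[n]^k$ and independent of $\hat t-t$. It follows that, in the actual trial,
$$\Pr\big(|\hat t_{\tilde z}-t_{\tilde z}|\ge b/2\big)\le0.1+0.01+o(1)<1/4.$$
So the test $\hat t_{\tilde z}-t^0_{\tilde z}>b/2$ decides whether $z=z^\circ$ correctly with probability at least $3/4$. A majority over $O(\log n)$ independent trials classifies all $M$ candidates correctly with high probability.

*Time.* The numbers used to draw a label and to perform a test are rational with $O(n)$ bits, so each such step takes time $O(n^2)$. Computing $\hat t$ takes $O(JM)=O(m_*^2)=O(N)$ operations. By (8) and the condition $(Nm_*)^\tau\ge N$, the total time is
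$$O\big(n^{\tau(L+8+4\kappa)+c+2}\log n\big),$$
which has the claimed form. □
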